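\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{b_{\mathrm{A}}}
\newcommand{\bM}{b_{\mathrm{M}}}
\newcommand{\sA}{s_{\mathrm{A}}}

\title[Worst-Case Critical Batch Sizes]{Worst-Case Critical Batch Sizes of Adam and Momentum Methods for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The critical batch size of an optimizer is the batch size that minimizes its stochastic first-order oracle (SFO) complexity. Iiduka (2021) and later authors estimated it by minimizing bounds that were not shown to be attained. We locate the minimizer of the worst-case SFO complexity itself, for smooth nonconvex losses on $\R^d$ with gradient variance at most $\sigma^2$ and target gradient norm $\epsilon$. For unmodified Adam with a small learning rate and a small stabilizing constant, the critical batch size is, up to absolute constants,
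\[
1+\frac{\sigma^2}{\epsilon^2}(\kappa+\kappa^2),
\qquad
\kappa=\sqrt{\frac{d(1-\beta_2)}{\log(e/(1-\beta_2))}},
\]
uniformly over $\beta_1\le\beta_2$. This follows from matching lower and upper bounds on the number of steps. For stochastic gradient descent and its momentum variant, we find the exact batch size threshold for reaching the target. The critical batch size is asymptotically twice this threshold.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Experiments show that a larger batch shortens training only up to a point, and that this point depends on the optimizer \cite{shallue,zhang2019}. Iiduka \cite{iiduka2021} proposed to identify it with the minimizer of the stochastic first-order oracle (SFO) complexity $K(b)b$, where $K(b)$ is the number of steps needed with batch size $b$. For a family that includes stochastic gradient descent (SGD), Momentum, and several adaptive methods, he derived two rational functions $\underline K(b)$ and $\overline K(b)$ and minimized $\underline K(b)b$ and $\overline K(b)b$. His conclusion about the actual critical batch size is conditional on $K(b)b$ being close to both. Later papers applied the same procedure to other convergence bounds \cite{iiduka2022,sato}, including bounds on the gradient norm of a smooth loss \cite{imaizumi,umeda}.

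A separate literature asks when Adam \cite{adam} converges. Reddi et al.\ \cite{reddi} showed that rare large gradients can make it move uphill, and Wang and Klabjan \cite{klabjan} gave a counterexample for every fixed batch size. Zhang et al.\ \cite{zhang2026} found a convergence region and a divergence region for $(\beta_1,\beta_2)$, both depending on the batch size. Their divergent examples lie outside the bounded-variance class.

For bounded gradients and fixed $\beta_1$, the bound of D\'efossez et al.\ \cite{defossez} on the squared gradient norm has a residual term of order $\sqrt{1-\beta_2}$. Rates without bounded gradients, and some lower bounds, are known when $\beta_2$ is tuned to the time horizon \cite{wang2023,li,jin,heavy}. Dereich and Jentzen \cite{dereich} obtained a much smaller residual term for RMSProp, assuming bounded nondegenerate stochastic gradients and a Polyak--\L ojasiewicz inequality. To our knowledge, no earlier result gives a batch size that is both necessary and sufficient for Adam.

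\subsection{Motivation}
The function $\underline K$ of \cite[Theorem 3.1]{iiduka2021} is obtained by solving an upper bound on the error for $K$. It is therefore a sufficient number of steps and need not be a necessary one. The function $\overline K$ rests on assumptions about the trajectory, and the two functions are not proved to agree. Their minimizers may thus be far from that of $K(b)b$.

Moreover, Adam is covered there only if its second-moment estimate never decreases. This assumption excludes the mechanism that turns out to determine its worst-case critical batch size.

\subsection{Goal}
We aim to replace the conditional conclusion of \cite{iiduka2021} by a theorem, for the three optimizers tested in that paper. We let $K(b)$ be the worst-case number of steps over all $L$-smooth losses with initial gap $\Delta$ and all oracles with variance $\sigma^2$. Nothing is assumed about the trajectory. Let $\alpha$ be the learning rate and let $\kappa$ be as in the abstract.

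For Adam with a small learning rate and a small stabilizing constant, we prove that
\begin{equation}\label{intro}
K(b)=\infty\ \text{ if } b\le c\,\bA,
\qquad
K(b)\asymp\frac{\Delta}{\alpha\epsilon^2}\Big(\epsilon+\frac{\sigma}{\sqrt b}\Big)\ \text{ if } b\ge C\bA,
\end{equation}
where $\bA=(\kappa+\kappa^2)\sigma^2/\epsilon^2$ and all constants are absolute. Hence every critical batch size has order $1+\bA$. The dependence on $d$ and on $\beta_2$ is sharp, including the logarithm.

For SGD and Momentum, we enclose $K(b)$ between two multiples of one rational function, $b/(b-\bM)$. The threshold $\bM$ is exact, and the ratio of the two multiples tends to one as $\alpha$ and $\epsilon$ tend to zero.

\section{Nonconvex Optimization and Deep Learning Optimizers}

\subsection{Nonconvex optimization}
Fix $d\ge2$ and $L,\Delta,\sigma,\epsilon>0$, and let $\|\cdot\|$ be the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

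An \emph{instance} consists of a loss $f\colon\R^d\to\R$, an initial point $x_1$, and an oracle $\mathsf G$ such that:
\begin{enumerate}
\item[(S1)] $\nabla f$ is $L$-Lipschitz continuous and $f(x_1)-\inf f\le\Delta$.
\item[(S2)] For every $x$, $\E[\mathsf G(x)]=\nabla f(x)$ and $\E\|\mathsf G(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{enumerate}
At step $k$, the optimizer receives the mean $g_k$ of $b$ fresh independent oracle calls at $x_k$.

\subsection{Deep learning optimizers}
Let $\alpha,\lambda>0$, $\beta_1,\beta_2\in[0,1)$, and $m_0=v_0=0$. With coordinatewise operations, set
\begin{equation}\label{rec}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,
\qquad
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2 .
\end{equation}
\emph{Momentum} is the iteration $x_{k+1}=x_k-\alpha m_k$, and \emph{SGD} is its case $\beta_1=0$. \emph{Adam} is the iteration
\begin{equation}\label{adam}
x_{k+1}=x_k-\alpha\hat u_k,\quad
\hat u_k=\frac{\hat m_k}{\sqrt{\hat v_k}+\lambda},\quad
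\hat m_k=\frac{m_k}{1-\beta_1^k},\quad
\hat v_k=\frac{v_k}{1-\beta_2^k}.
\end{equation}
For Adam we always assume $\beta_1\le\beta_2$ and $\beta_2\ge1/2$.

For a given optimizer and $j\in\{1,2\}$, define
\begin{align*}
\mathcal E_j(K,b)&=\sup_{\text{instances}}\frac1K\sum_{k=1}^K\E\|\nabla f(x_k)\|^j,\\
K_j(b)&=\min\{K\ge1:\mathcal E_j(K,b)\le\epsilon^j\},
\end{align*}
with $\min\emptyset=\infty$. We use $j=1$ for Adam and $j=2$ for SGD and Momentum. A \emph{critical batch size} $b^\star$ is a minimizer of $K_j(b)b$ over the positive integers. One exists as soon as some $K_j(b)$ is finite, so the problem is to locate it.

\section{Main Results}
All proofs are in the Appendix. For Adam, put
\[
\tau=1-\beta_2,\qquad
\ell=\log\frac e\tau,\qquad
\kappa=\sqrt{\frac{d\tau}{\ell}},\qquad
\bA=\frac{\sigma^2}{\epsilon^2}(\kappa+\kappa^2).
\]
We use two conditions on the parameters, in which $c_*\in(0,1)$ is a sufficiently small absolute constant:
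\begin{enumerate}
\item[(P1)] $\epsilon^2\le c_*L\Delta$ and $d\lambda\le c_*\epsilon\min\{1,\sqrt\kappa\}$.
\item[(P2)] $\alpha Ld\,\ell/\tau^3\le c_*\epsilon\min\{1,\sqrt\kappa\}$.
\end{enumerate}

\subsection{Lower bound of $K$ for Adam}
The lower bound needs only a dimension-free restriction on $\alpha$, which (P1) and (P2) imply.

\begin{thm}\label{thm:lower}
Suppose that (P1) holds and $\alpha\le c_*\tau^{3/2}\Delta/\epsilon$. Then Adam has the following properties.
\begin{enumerate}
\item[(i)] If $b\le c\,\bA$, then $K_1(b)=\infty$. More precisely, there is an instance with convex loss and additive noise on which, with probability at least $1/2$, we have $\|\nabla f(x_k)\|\ge3\epsilon$ for all $k$ and $f(x_k)\to\infty$.
\item[(ii)] For every $b$,
\[
K_1(b)\ge c\,\frac{\Delta}{\alpha\epsilon^2}\Big(\epsilon+\frac\sigma{\sqrt b}\Big).
\]
\end{enumerate}
\end{thm}

The instance in (i) combines two kinds of noise. Write $s=\sigma/\sqrt b$. One coordinate has slope $3\epsilon$ and Gaussian noise, and it lowers the loss by only $O(\alpha\epsilon^2/(\epsilon+s))$ per step. The other coordinates have small slopes and rare large gradients of the kind introduced in \cite{reddi}. Together they raise the loss by order $\alpha\kappa s$ per step. The two rates balance at $b\asymp\bA$.

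\subsection{Upper bound of $K$ for Adam}
The next theorem shows that no instance is worse by more than a constant factor.

\begin{thm}\label{thm:upper}
There is an absolute constant $C_0\ge1$ such that Adam satisfies, for all $\alpha,\lambda,b$ and every multiple $K$ of $N=\lceil C_0\ell/\tau^2\rceil$,
\begin{equation}\label{rate}
\mathcal E_1(K,b)\le C\big(B+\sqrt{B\bar s}\big),
\end{equation}
where
\[
\bar s=\frac\sigma{\sqrt b}+\sqrt d\,\lambda,
\qquad
B=\frac\Delta{\alpha K}+\kappa\bar s+\frac{\alpha Ld\,\ell}{\tau^3}.
\]
Consequently, if (P1) and (P2) hold and $b\ge C\bA$, then
\[
K_1(b)\le C\,\frac{\Delta}{\alpha\epsilon^2}\Big(\epsilon+\frac\sigma{\sqrt b}\Big).
\]
\end{thm}

The bound \eqref{rate} does not depend on $\beta_1$ and does not deteriorate as $\lambda\to0$. Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{intro} and our main result.

\begin{thm}\label{thm:critical}
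Suppose that (P1) and (P2) hold. Then every critical batch size of Adam satisfies
\[
b^\star\asymp1+\frac{\sigma^2}{\epsilon^2}(\kappa+\kappa^2),
\qquad
K_1(b^\star)b^\star\asymp\frac{\Delta}{\alpha\epsilon^2}\big(\epsilon b^\star+\sigma\sqrt{b^\star}\big).
\]
\end{thm}

\subsection{Lower and upper bounds of $K$ for SGD and Momentum}
Here all constants are explicit. Put
\[
\nu=\frac{\alpha L(1+\beta_1)}{2(1+\beta_1)-\alpha L(1-\beta_1)},\qquad
\Gamma=1+\nu\,\frac{1+\beta_1}{1-\beta_1},\qquad
\bM=\frac{\nu\sigma^2}{\epsilon^2}.
\]

\begin{thm}\label{thm:momentum}
Suppose that $\alpha L<1+\beta_1$ and $L\Delta>2\Gamma\epsilon^2$. Then Momentum has $K_2(b)<\infty$ if and only if $b>\bM$, and in that case
\begin{equation}\label{two}
\frac{\Delta-2\Gamma\epsilon^2/L}{\alpha\epsilon^2}\,\frac{b}{b-\bM}
\le K_2(b)\le
\frac{\Gamma\Delta+\alpha\epsilon^2}{\alpha\epsilon^2}\,\frac{b}{b-\bM}.
\end{equation}
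Every critical batch size satisfies
\begin{equation}\label{loc}
\Big|\frac{2\bM}{b^\star}-1\Big|
\le\sqrt{\frac{\alpha L}{1-\beta_1}+\frac{4\epsilon^2}{L\Delta}}+\frac1{2\bM}.
\end{equation}
\end{thm}

For $\beta_1=0$, the upper bound is that of Ghadimi and Lan \cite{ghadimi}, and its order is known to be optimal for SGD \cite{drori}. For Momentum, upper bounds of the same order \cite{liu} and the stationary variance on quadratics \cite{gitman} are known. The additional content of Theorem \ref{thm:momentum} is that the stationary error $\nu\sigma^2/b$ of a quadratic is exactly the worst case over all smooth nonconvex losses. This gives the two bounds the same pole.

\subsection{Discussion}
In the regime where the right-hand side of \eqref{loc} is small, SGD and Momentum have $b^\star\approx\alpha L\sigma^2/\epsilon^2$. This confirms the linear dependence on $\alpha$ suggested by \cite[Theorem 3.2]{iiduka2021}. That dependence does not extend to unmodified Adam, whose critical batch size stays of order $1+\bA$ as $\alpha\to0$.

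The results also say how $\beta_2$ must be chosen. Under (P1) and (P2), a batch size $b\le\sigma^2/\epsilon^2$ guarantees the target precisely when
\[
\frac{1-\beta_2}{\log(e/(1-\beta_2))}\lesssim\frac{b^2\epsilon^4}{d\sigma^4},
\]
with different absolute constants for necessity and sufficiency.

The criterion in \cite{iiduka2021} is the average of $\E\langle x_k-x,\nabla f(x_k)\rangle$. When the iterates are bounded, as assumed there, our upper bounds control it through the Cauchy--Schwarz inequality. On the instance of Theorem \ref{thm:lower}(i), convexity shows that it tends to infinity when $x$ is a minimizer.

Our results have three limitations. First, they require a Lipschitz gradient, which \cite{iiduka2021} does not, and they do not cover AMSGrad, AMSBound, or AdaBelief. Second, (P2) asks for a much smaller learning rate than is used in practice, and we do not determine the critical batch size of Adam outside that range. Third, they are worst-case statements, and the hard instance may depend on $b$ and the hyperparameters.

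\section{Numerical Examples}
We evaluate the formulas; no training experiments were run. Let $\alpha L=10^{-3}$, $\epsilon^2/(L\Delta)=10^{-4}$, and $\sigma^2/\epsilon^2=10^6$. Then \eqref{loc} gives $964\le b^\star\le1040$ for SGD, and $907\le b^\star\le1114$ for Momentum with $\beta_1=0.9$.

For Adam with $\beta_2=0.999$, we have $\kappa^2\approx d/7908$. Thus $\bA$ grows like $\sqrt d$ up to about $8000$ parameters and linearly in $d$ afterwards.

\section{Conclusion}
We located the minimizer of the worst-case SFO complexity without assumptions on the trajectory. The location is asymptotically exact for SGD and Momentum, and exact up to absolute constants for Adam with small $\alpha$ and $\lambda$. For the first two methods it is governed by the learning rate, whereas for Adam it is governed by $\beta_2$ and the dimension. The behavior of Adam at larger learning rates is left open.

\appendix
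\section{Appendix}

\subsection{Lemmas}
Put $\tau_1=1-\beta_1$. For Adam, put also
\[
\gamma=\sqrt{\tau/\ell},\qquad U=\sqrt{\tau_1/\tau},\qquad \rho=\beta_1/\sqrt{\beta_2}.
\]
Since $\tau\le\tau_1$, $\rho\le\sqrt{\beta_1}$, and $1\le\ell\le1/\tau$, we have
\[
1-\rho\ge\frac{\tau_1}2,\qquad
U\le\frac1{\sqrt\tau},\qquad
\frac U{\tau_1}\le\frac1\tau,\qquad
\tau\le\gamma\le1 .
\]
Also $\ell\lesssim\tau^{-1/2}$, so $\tau^{3/4}\lesssim\gamma$.

The four lemmas concern a single coordinate. The inputs $g_k$ are real, and $m_k,v_k$ follow \eqref{rec} from a deterministic state with $m_0^2\le U^2v_0$. We write
\[
h_k=\sqrt{v_k}+\lambda,\qquad u_k=m_k/h_k .
\]

\begin{lem}\label{lem:basic}
For $k\ge1$, we have $m_k^2\le U^2v_k$, $|g_k|\le h_k/\sqrt\tau$, and
\begin{equation}\label{inc}
h_k-\sqrt{\beta_2}\,h_{k-1}\ge\sqrt{v_k}-\sqrt{\beta_2v_{k-1}}\ge\frac{\tau g_k^2}{2h_k}.
\end{equation}
The weights $\omega_j=\tau_1\sum_{k\ge j}\beta_1^{k-j}/h_k$ satisfy $\omega_j\le2/h_j$. If $m_0=v_0=0$, then
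\[
|\hat u_k|\le U,\qquad |\hat u_k-u_k|\le U\beta_2^k,\qquad \sum_k|\hat u_k-u_k|\le\tau^{-3/2}.
\]
\end{lem}

\begin{proof}
By convexity and induction, $m_k^2\le\beta_1m_{k-1}^2+\tau_1g_k^2\le U^2v_k$. The bound on $g_k$ and \eqref{inc} follow from $v_k-\beta_2v_{k-1}=\tau g_k^2$. By \eqref{inc}, $\omega_j\le\tau_1/((1-\rho)h_j)\le2/h_j$.

If $m_0=v_0=0$, the Cauchy--Schwarz inequality gives $m_k^2\le(1-\beta_1^k)U^2v_k$. Since $1-\beta_1^k\ge1-\beta_2^k$, we obtain $\hat m_k^2\le U^2\hat v_k$. Finally, $u_k$ and $\hat u_k$ have the same sign, and the modulus of each is at least $1-\beta_2^k$ times that of the other.
\end{proof}

The next lemma is the core of the upper bound. Comparing the preconditioner with a predictable one and telescoping its logarithm are standard devices \cite{ward,defossez,wang2023}. A start-up stopping time, used for the same purpose as $T$ below, appears in \cite{dereich}. The sharp bound comes from combining these with a regularization at the scale of the true gradient and a separate count of the large jumps of the preconditioner.

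\begin{lem}\label{lem:block}
There is an absolute constant $C_0\ge1$ such that the following holds for $N=\lceil C_0\ell/\tau^2\rceil$. Let $a>0$ and $S\ge\lambda$ be constants with $\sqrt{v_0}\le a+S$. Let $g_k=a_k+\xi_k$, where $a_k\in[a/2,3a/2]$ is predictable and the $\xi_k$ are martingale differences with $\sum_{k=1}^N\E\xi_k^2\le NS^2$. Then
\[
\frac aN\sum_{k=1}^N\E u_k\ge c\,\frac{a^2}{a+S}-C\gamma S .
\]
\end{lem}

\begin{proof}
If $a\le\tau^{3/2}S$, then $a|u_k|\le\gamma S$ and $a^2/(a+S)\le\gamma S$, so the claim holds. Otherwise, rescale the inputs, the state, and $\lambda$ so that $a=1$. Then $S\le\tau^{-3/2}\le N$. Sums run over $1\le k\le N$, and the constants in Steps 1--4 do not depend on $C_0$.

\emph{Step 1: a regularized preconditioner.} Set $\delta=1/20$ and
\[
H_k=h_k+\delta,\quad
W=\sum\E\frac1{H_k},\quad
\phi_k=1-\frac{\sqrt{\beta_2}H_{k-1}}{H_k},\quad
J_k=-\log(1-\phi_k).
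\]
Applying \eqref{inc} with $\lambda+\delta$ in place of $\lambda$ gives $\tau g_k^2/(2H_k^2)\le\phi_k<1$. As $|\xi_k|\le|g_k|+3/2$ and $H_k\ge\delta$, it follows that
\begin{equation}\label{xi}
\xi_k^2/H_k^2\lesssim1+\phi_k/\tau .
\end{equation}
From $\sum v_k\le v_0/\tau+\sum g_k^2$ we get $\sum\E H_k^2\lesssim N(1+S)^2$. Jensen's inequality then yields
\begin{equation}\label{W}
W\gtrsim N/(1+S)
\end{equation}
and $\E\log(H_N/H_0)\le\log(CN^{3/2})\lesssim\sqrt N\le N\tau$. Therefore
\begin{equation}\label{budget}
\sum\E\phi_k\le\sum\E J_k
=\frac N2\log\frac1{\beta_2}+\E\log\frac{H_N}{H_0}\lesssim N\tau .
\end{equation}

\emph{Step 2: the cost of regularizing.} We claim that
\begin{equation}\label{cost}
\sum\E\Big|u_k-\frac{m_k}{H_k}\Big|\le\frac W4+C\Lambda,
\qquad \Lambda:=\tau^{-3/2}+S\sqrt{N/\tau}.
\end{equation}
The left-hand side equals $\delta\sum\E y_k$, where $y_k=|u_k|/H_k$. If $\tau_1<2\tau$, then $|u_k|\le\sqrt2$ and \eqref{cost} follows. Suppose that $\tau_1\ge2\tau$, and put $\psi_k=g_k/h_k$. Then
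\[
y_k\le\frac{\beta_1}{\beta_2}y_{k-1}+\tau_1\frac{|\psi_k|}{H_k},
\qquad
1-\frac{\beta_1}{\beta_2}\ge\frac{\tau_1}2,
\qquad y_0\le\frac U\delta .
\]
Summation gives
\begin{equation}\label{y}
\sum y_k\le\frac2{\delta\tau}+2\sum\frac{|\psi_k|}{H_k}.
\end{equation}

Let $T$ be the first $k\le N$ with $g_k\ge1/4$, or $N+1$ if there is none. For $k<T$ we have $\xi_k<-1/4$. Doob's $L^2$ inequality thus gives
\[
\E[T-1]\le4\,\E\max_{n\le N}\Big|\sum_{k\le n}\xi_k\Big|\le8S\sqrt N .
\]
Since $|\psi_k|/H_k\le1/(\delta\sqrt\tau)$, the terms with $k\le T$ contribute at most $C\Lambda$ to the expectation of \eqref{y}.

For the remaining terms, let $\Psi(h)=\int_h^\infty\frac{dy}{y(y+\delta)}\le1/h$. By \eqref{inc} and $\beta_2\ge1/2$,
\[
\frac{\tau\psi_k^2}{2H_k}
\le\Psi(\sqrt{\beta_2}\,h_{k-1})-\Psi(h_k)
\le\Psi(h_{k-1})-\Psi(h_k)+\frac{2\tau}{H_{k-1}}.
\]
If $T\le N$, then $h_T\ge\sqrt\tau/4$. Telescoping gives
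\[
\sum_{T<k\le N}\frac{\psi_k^2}{H_k}\le8\tau^{-3/2}+4\sum\frac1{H_k}.
\]
Using $2|\psi_k|\le1+\psi_k^2$ for $k>T$ in \eqref{y}, we obtain $\sum\E y_k\le5W+C\Lambda$. This proves \eqref{cost}.

\emph{Step 3: the bias of one step.} Let $e_k=\E_{k-1}[\xi_k/H_k]$, where $\E_{k-1}$ conditions on the past. We have $1/H_k=(1-\phi_k)/(\sqrt{\beta_2}H_{k-1})$ and $\E_{k-1}\xi_k=0$, so
\[
\sum\E|e_k|\le\sqrt2\sum\E\frac{|\xi_k|\phi_k}{H_{k-1}}.
\]
The right-hand side is at most $CNS$. For a second bound, split each term according to whether $J_k>\ell/8$.

By \eqref{budget}, $\sum\mathbb P(J_k>\ell/8)\lesssim N\gamma^2$. By the Cauchy--Schwarz inequality, these events contribute at most $CN\gamma S$. If $J_k\le\ell/8$, then $H_k\lesssim\tau^{-1/8}H_{k-1}$, so \eqref{xi} gives $|\xi_k|/H_{k-1}\lesssim\tau^{-5/8}$. By \eqref{budget}, these events contribute at most $CN\tau^{3/8}$. Hence
\begin{equation}\label{bias}
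\sum\E|e_k|\lesssim N\min\{S,\ \gamma S+\tau^{3/8}\}.
\end{equation}

\emph{Step 4: momentum.} Let $z_k=H_k^{-1}\sum_{j=1}^k\tau_1\beta_1^{k-j}\xi_j$. Since $a_j\ge1/2$ and $\beta_1^k|m_0|/H_k\le\rho^kU$,
\[
\frac{m_k}{H_k}\ge\frac{1-\beta_1^k}{2H_k}-\rho^kU+z_k .
\]
Therefore
\begin{equation}\label{signal}
\sum\E\frac{m_k}{H_k}\ge\frac W2-\frac C\tau+\sum\E z_k .
\end{equation}
Put $\zeta_k=\xi_k/H_k-e_k$. Then $z_k=z_k'+z_k''$, where $z_0'=z_0''=0$ and
\[
z_k'=\rho(1-\phi_k)z_{k-1}'+\tau_1e_k,
\qquad
z_k''=\rho(1-\phi_k)z_{k-1}''+\tau_1\zeta_k .
\]
The first recursion gives $\sum|z_k'|\le2\sum|e_k|$.

For the second, let $Z=\sum\E\zeta_k^2\le\sum\E[\xi_k^2/H_k^2]$. By $H_k\ge\delta$, \eqref{xi}, and \eqref{budget}, we have $Z\lesssim N\min\{1,S^2\}$. Squaring the recursion and using $\E[z_{k-1}''\zeta_k]=0$ yields
\begin{align*}
\E(z_k'')^2
&\le\E\big[(1-\phi_k)(z_{k-1}'')^2+2\tau_1\phi_k|z_{k-1}''\zeta_k|+\tau_1^2\zeta_k^2\big]\\
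&\le\E\big[(1-\phi_k/2)(z_{k-1}'')^2+3\tau_1^2\zeta_k^2\big].
\end{align*}
Thus $\E(z_N'')^2+\frac12\sum\E[\phi_k(z_{k-1}'')^2]\le3\tau_1^2Z$. Summing the recursion itself gives
\[
(1-\rho)\sum\E z_k''=-\rho\,\E z_N''-\rho\sum\E[\phi_kz_{k-1}''].
\]
The Cauchy--Schwarz inequality, \eqref{budget}, $1-\rho\ge\tau_1/2$, and $N\tau\ge1$ now imply
\begin{equation}\label{mart}
\Big|\sum\E z_k''\Big|\lesssim\sqrt{N\tau Z}\lesssim N\sqrt\tau\min\{1,S\}.
\end{equation}

\emph{Step 5: conclusion.} The choice of $N$ gives $\Lambda/N\le\gamma/C_0+\gamma S$. Combining \eqref{W}, \eqref{cost}, and \eqref{bias}--\eqref{mart}, we find absolute constants $c',C'$ such that
\[
\frac1N\sum\E u_k\ge\frac{c'}{1+S}
-C'\Big(\min\{S,\gamma S+\tau^{3/8}\}+\gamma S+\frac\gamma{C_0}\Big).
\]
Take $C_0\ge8C'/c'$. The term $C'\gamma/C_0$ is at most $c'/(4(1+S))$ if $S\le1$, and at most $C'\gamma S$ otherwise.

If $S\le\min\{1,c'/(8C')\}$, then $C'S\le c'/(4(1+S))$. Otherwise $1+S\lesssim S$, and
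\[
C'\tau^{3/8}\le\frac{c'}{4(1+S)}+\frac{C'^2}{c'}(1+S)\tau^{3/4}
\le\frac{c'}{4(1+S)}+C\gamma S .
\]
In every case, $\frac1N\sum\E u_k\ge c'/(2(1+S))-C\gamma S$.
\end{proof}

For the lower bound we use the Dubins--Savage inequality \cite{dubins} in the following form. If $M_n$ is a martingale with $M_0=0$ whose increments have conditional variance at most $V$, then
\begin{equation}\label{DS}
\mathbb P(M_n\ge x+yn\text{ for some }n)\le\frac V{xy}\qquad(x,y>0).
\end{equation}
In the next two lemmas, $m_0=v_0=0$ and $X>0$ is arbitrary.

\begin{lem}\label{lem:gauss}
Let $s>0$, $a=3\epsilon$, and $r=\epsilon^2/(\epsilon+s)$. If $s\le6\epsilon$, let $g_k=a$. Otherwise, let the $g_k$ be independent with law $\mathcal N(a,s^2/4)$. With probability at least $1-C(\epsilon+s)/(\tau X)$,
\[
a\sum_{k\le n}\hat u_k\le128\,rn+X+C\epsilon\tau^{-3/2}\quad\text{for all }n .
\]
\end{lem}

\begin{proof}
If $s\le6\epsilon$, then $a\hat u_k\le a\le21r$. Suppose that $\varsigma:=s/2>a$. By Lemma \ref{lem:basic},
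\[
\Big|\sum_{j\le n}\omega_jg_j-\sum_{k\le n}u_k\Big|
=|m_n|\sum_{k>n}\frac{\beta_1^{k-n}}{h_k}\le\frac U{1-\rho}\le\frac2\tau .
\]
Let $\mathcal G$ be generated by all the moduli $|g_j|$. The $\omega_j$ are $\mathcal G$-measurable. Given $\mathcal G$, the signs of the $g_j$ are independent, and
\[
\bar g_j:=\E[g_j\mid\mathcal G]=|g_j|\tanh(a|g_j|/\varsigma^2)\le ag_j^2/\varsigma^2 .
\]
Hence $M_n=\sum_{j\le n}\omega_j(g_j-\bar g_j)$ is a martingale for the filtration generated by $\mathcal G$ and $g_1,\dots,g_n$. Its conditional variances are at most $4/\tau$.

Next, use \eqref{inc}, the inequality $2\sqrt v\le\varsigma+v/\varsigma$, and the identity $v_n/\tau+\sum_{j<n}v_j=\sum_{j\le n}g_j^2$. They give
\[
\sum_{j\le n}\frac{g_j^2}{h_j}
\le2\Big(\frac{\sqrt{v_n}}\tau+\sum_{j<n}\sqrt{v_j}\Big)
\le\varsigma\Big(n+\frac1\tau\Big)+\frac1\varsigma\sum_{j\le n}g_j^2 .
\]
Let $M_n'=2a\varsigma^{-3}\sum_{j\le n}(g_j^2-\E g_j^2)$. We have $\E g_j^2\le2\varsigma^2$ and $\operatorname{Var}(g_j^2)\le6\varsigma^4$, so $M'$ has independent increments of variance at most $24$. Since $\omega_j\le2/h_j$, the preceding estimates show that
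\[
\sum_{k\le n}\hat u_k\le\frac{6a}\varsigma n+M_n+M_n'+C\tau^{-3/2}.
\]
Here $6a^2/\varsigma\le126r$. It remains to apply \eqref{DS} separately to $aM$ and $aM'$, with $x=X/2$ and $y=r$.
\end{proof}

\begin{lem}\label{lem:skew}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for $p=c_0\tau/\ell$. Let $\mu\ge\lambda$ and $g_k=-\mu+2\mu Z_k/p$, where the $Z_k$ are independent binomial variables with parameters $(b,p/b)$. For every $P>0$, with probability at least $1-20P/(pX)$,
\[
P\sum_{k\le n}\hat u_k\le-\frac{Pn}{20}+X+P\tau^{-3/2}\quad\text{for all }n .
\]
\end{lem}

\begin{proof}
Let $y_0=0$ and $y_k=\sqrt{\beta_2}\,y_{k-1}+4Z_k/p$. The numbers $\hat m_k$ and $\hat v_k$ are weighted means of the $g_j$ and of the $g_j^2$, with weights at most $\beta_2^{k-j}$. Using Minkowski's inequality for the second, we get
\[
\hat m_k\le-\mu+\mu y_k/2,\qquad \sqrt{\hat v_k}\le\mu+\mu y_k/2 .
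\]
Thus $\hat u_k\le-1/5$ whenever $y_k\le1$.

To count the other steps, sum the inequality
\[
\log(1+y_k)-\log(1+\sqrt{\beta_2}\,y_{k-1})\le Z_k\log(1+4/p).
\]
For $y\ge0$, the difference $\log(1+y)-\log(1+\sqrt{\beta_2}\,y)$ is nonnegative, and for $y>1$ it is at least $\tau/4$. Hence
\[
\#\{k\le n:y_k>1\}\le\frac4\tau\log(1+4/p)\sum_{k\le n}Z_k .
\]
Moreover, $g_j>0$ only if $Z_j\ge1$, so
\[
\sum_{k\le n}(u_k)_+\le\sum_{j\le n}\omega_j(g_j)_+\le\frac2{\sqrt\tau}\sum_{j\le n}Z_j .
\]
With $w=3\tau^{-1}\log(1+4/p)$, these bounds and Lemma \ref{lem:basic} give
\[
\sum_{k\le n}\hat u_k\le-\frac n5+w\sum_{k\le n}Z_k+\tau^{-3/2}.
\]
Since $1+4/p\le5/(c_0\tau^2)$, we have $wp\le3c_0(2+\log(5/c_0))$. Fix $c_0$ so that $wp\le1/10$. The increments of the martingale $Pw\sum_{k\le n}(Z_k-p)$ then have variance at most $P^2/p$. Apply \eqref{DS} with $x=X$ and $y=P/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
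\begin{proof}
Put $\sA=\sigma/\sqrt{\bA}=\epsilon/\sqrt{\kappa+\kappa^2}$. Direct calculation and $\kappa\ge\tau$ give
\begin{equation}\label{sA}
\kappa\sA=\epsilon\sqrt{\frac\kappa{1+\kappa}},\quad
\kappa\sA^2=\frac{\epsilon^2}{1+\kappa},\quad
\kappa\sA(\epsilon+\sA)\ge\epsilon^2,\quad
\sA\le\frac\epsilon{\sqrt\tau}.
\end{equation}

Let $\varphi(0)=0$, and let $\varphi'$ equal $0$ on $(-\infty,-3\Delta/2]$, equal $1$ on $[-\Delta/2,\infty)$, and be affine in between. For a vector $\mathbf a$ with $3\epsilon\le\|\mathbf a\|\lesssim\epsilon$, set
\[
f(x)=\varphi(\langle\mathbf a,x\rangle),\qquad x_1=0 .
\]
This loss is convex and has initial gap $\Delta$. Its gradient has Lipschitz constant $\|\mathbf a\|^2/\Delta$, which is at most $L$ by (P1).

We use additive noise whose law does not depend on $x$. Let $\hat u_k$ be the directions that Adam produces on the linear loss $\langle\mathbf a,x\rangle$ with the same noise, and put
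\[
X=\frac\Delta{8\alpha}\ge\frac{\epsilon\tau^{-3/2}}{8c_*},
\qquad
D_n=\sum_{k\le n}\langle\mathbf a,\hat u_k\rangle .
\]
As long as $D_1,\dots,D_n\le4X$, the two runs coincide and $\nabla f(x_k)=\mathbf a$ for $k\le n+1$.

(i) Let $s=C_1\sA$, where $C_1\ge1$ is fixed below, and suppose that $b\le\bA/C_1^2$. Then $bs^2\le\sigma^2$. With $p$ as in Lemma \ref{lem:skew}, set
\[
\mu=\frac s4\sqrt{\frac p{d-1}},\qquad
\mathbf a=(3\epsilon,\mu,\dots,\mu),\qquad
P=(d-1)\mu\asymp\kappa s .
\]
In one oracle call, the noise in the first coordinate is $\mathcal N(0,bs^2/4)$ if $s>6\epsilon$, and zero otherwise. In every other coordinate it is $2\mu(b\chi/p-1)$, where $\chi$ is a single Bernoulli variable with mean $p/b$. The noise is centered and its total variance is at most $bs^2/2$, so (S2) holds. On the linear loss, the mini-batch gradients have the laws in Lemmas \ref{lem:gauss} and \ref{lem:skew}.

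Let $r=\epsilon^2/(\epsilon+s)$. By \eqref{sA}, $\kappa s\ge C_1r$. We can therefore fix an absolute $C_1$ such that $P/20\ge129r$. With this choice, \eqref{sA} gives
\[
P\lesssim\epsilon,\qquad \|\mathbf a\|\lesssim\epsilon,\qquad
\epsilon+s\lesssim\frac\epsilon{\sqrt\tau},\qquad
\mu\gtrsim\frac{\epsilon\min\{1,\sqrt\kappa\}}d .
\]
Also $1/p\lesssim\tau^{-3/2}$. For small $c_*$, it follows that $\mu\ge\lambda$, that each of the two lemmas fails with probability at most $1/4$, and that the last term in each of their bounds is at most $X$.

Coordinates $2,\dots,d$ evolve identically. Hence, with probability at least $1/2$, we have $D_n\le4X-rn$ for all $n$. On this event, $\nabla f(x_k)=\mathbf a$ for all $k$ and $f(x_{n+1})\ge\alpha rn-\Delta/2$. In particular, $\E\|\nabla f(x_k)\|\ge3\epsilon/2$ for all $k$, so $K_1(b)=\infty$.

(ii) By (i), we may assume that $s:=\sigma/\sqrt b\le C_1\sA$. Take $\mathbf a=(3\epsilon,0,\dots,0)$, and keep only the noise in the first coordinate, defined with this $s$. Let $r=\epsilon^2/(\epsilon+s)$. As above, Lemma \ref{lem:gauss} gives $D_n\le2X+128rn$ for all $n$ with probability at least $1/2$. Thus $\E\|\nabla f(x_k)\|\ge3\epsilon/2$ for all $k\le1+X/(64r)$. Hence $K_1(b)\ge\Delta/(512\alpha r)$.
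\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Fix an instance, and let $\mathcal F_t$ be generated by the samples of the first $t$ steps. Put $a_k=\nabla f(x_k)$, $\xi_k=g_k-a_k$, and
\[
\eta=\alpha LN\sqrt{d/\tau},\qquad
R=\eta\sqrt{d/\tau}\asymp\alpha Ld\,\ell/\tau^3 .
\]
By Lemma \ref{lem:basic}, $\|\hat u_k\|\le\sqrt{d/\tau}$, so $\|a_{k+1}-a_k\|\le\eta/N$.

Consider a block $I=\{t+1,\dots,t+N\}$, and let $\bar a=a_{t+1}$. Define an $\mathcal F_t$-measurable vector $S$ with positive entries by
\[
S_i^2=\lambda^2+\sum_{j\le t}\tau\beta_2^{t-j}(g_{j,i}-\bar a_i)^2
+\frac1N\sum_{k\in I}\E[\xi_{k,i}^2\mid\mathcal F_t].
\]
Minkowski's inequality gives $\sqrt{v_{t,i}}\le|\bar a_i|+S_i$. We also have $\|g_j-\bar a\|\le\|\xi_j\|+(t+1-j)\eta/N$ and $\sum_{n\ge1}\tau\beta_2^{n-1}n^2\le2/\tau^2\le N^2$. Therefore
\begin{equation}\label{S}
\E\|S\|^2\le d\lambda^2+3\sigma^2/b+2\eta^2\lesssim(\bar s+\eta)^2 .
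\end{equation}
The fluctuations $\eta_i=\max_{k\in I}|a_{k,i}-\bar a_i|$ satisfy
\[
\sum_i\eta_i\le\sum_{k\in I}\|a_{k+1}-a_k\|_1\le\sqrt d\,\eta .
\]

Suppose that $\bar a_i>0$, and let $\tilde a_k$ be the projection of $a_{k,i}$ onto $[\bar a_i/2,3\bar a_i/2]$. Let $\tilde u_k$ be produced from the state $(m_{t,i},v_{t,i})$ by the inputs $\tilde a_k+\xi_{k,i}$. Conditionally on $\mathcal F_t$, Lemma \ref{lem:block} applies to $\tilde u_k$.

If $\eta_i\le\bar a_i/2$, then $\tilde u_k=u_{k,i}$ throughout $I$. Otherwise, $\bar a_i|\tilde u_k-u_{k,i}|\le4U\eta_i$. In both cases, $|a_{k,i}u_{k,i}-\bar a_i\tilde u_k|\le5U\eta_i$. Thus
\[
\frac1N\sum_{k\in I}\E[a_{k,i}u_{k,i}\mid\mathcal F_t]
\ge c\,\frac{\bar a_i^2}{|\bar a_i|+S_i}-C\gamma S_i-5U\,\E[\eta_i\mid\mathcal F_t].
\]
This also holds for $\bar a_i<0$ by symmetry, and it is immediate for $\bar a_i=0$. Summing over $i$ and using $\gamma\sum_iS_i\le\kappa\|S\|$, we obtain
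\begin{equation}\label{blocksum}
\frac1N\sum_{k\in I}\E\langle a_k,u_k\rangle
\ge c\,\E\frac{\|\bar a\|^2}{\|\bar a\|+\|S\|}-C\kappa\,\E\|S\|-5R .
\end{equation}

On the other hand, the descent inequality for $L$-smooth functions gives $\sum_{k\le K}\E\langle a_k,\hat u_k\rangle\le\Delta/\alpha+KR$. Since $\|a_k\|\le\sqrt{2L\Delta}+k\eta/N$, Lemma \ref{lem:basic} gives
\[
\sum_k|\langle a_k,u_k-\hat u_k\rangle|
\le\sqrt{\frac{2L\Delta d}{\tau^3}}+\frac R{N\tau^2}\le\frac\Delta\alpha+2R .
\]
Let $A$ be the mean of $\E\|\bar a\|$ over the $K/N$ blocks, and average \eqref{blocksum} over these blocks. The function $(x,y)\mapsto x^2/(x+y)$ is convex and decreasing in $y$. Jensen's inequality, \eqref{S}, and $\kappa\eta\le R$ therefore yield
\[
\frac{A^2}{A+\bar s+\eta}\lesssim\frac\Delta{\alpha K}+\kappa\bar s+R\lesssim B .
\]
Since $\eta\le R\lesssim B$, we get $A\lesssim B+\sqrt{B\bar s}$. Finally, $\frac1K\sum_{k\le K}\E\|a_k\|\le A+\eta$. This proves \eqref{rate}.

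For the second assertion, let $\vartheta\in(0,1)$ be an absolute constant. If $b/\bA$ is large enough and $c_*$ is small enough, then (P1), (P2), and \eqref{sA} imply
\[
\bar s\le\vartheta\sA,\qquad \alpha Ld\,\ell/\tau^3\le\vartheta\kappa\sA .
\]
Let $K$ be the least multiple of $N$ with $K\ge\Delta(\epsilon+\bar s)/(\vartheta\alpha\epsilon^2)$. Then
\[
B\le\vartheta\Big(\frac{\epsilon^2}{\epsilon+\bar s}+2\kappa\sA\Big).
\]
By \eqref{sA}, $B\le3\vartheta\epsilon$ and $B\bar s\le3\vartheta\epsilon^2$. For small $\vartheta$, \eqref{rate} gives $\mathcal E_1(K,b)\le\epsilon$. This $K$ has the stated order, because $\bar s\le\sigma/\sqrt b+\epsilon$ and $N\lesssim\epsilon/(\alpha L)\le\Delta/(\alpha\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}
\begin{proof}
Conditions (P1) and (P2) give $\alpha\le c_*\tau^3\epsilon/L\le c_*\tau^{3/2}\Delta/\epsilon$, so Theorems \ref{thm:lower} and \ref{thm:upper} both apply. Let
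\[
F(b)=\frac\Delta{\alpha\epsilon^2}(\epsilon b+\sigma\sqrt b),\qquad b_1=\lceil C\bA\rceil,
\]
with $C$ from Theorem \ref{thm:upper}. Then $K_1(b_1)<\infty$, and every minimizer satisfies
\[
F(b^\star)\lesssim K_1(b^\star)b^\star\le K_1(b_1)b_1\lesssim F(b_1).
\]
Since $F(tb_1)\ge\sqrt t\,F(b_1)$ for $t\ge1$, we obtain $b^\star\lesssim b_1$. Theorem \ref{thm:lower}(i) gives $b^\star\ge\max\{1,c\,\bA\}$. Hence $b^\star\asymp b_1\asymp1+\bA$ and $F(b^\star)\asymp F(b_1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:momentum}}
\begin{proof}
The notation in this proof is local. Write $\beta=\beta_1$, $q=\alpha L$, $s^2=\sigma^2/b$, and
\[
w=\frac{q(1+\beta)}{2(1+\beta-q)}\ge\frac q2 .
\]
Then $\nu=w/(1+w)$ and $\Gamma=(1+2w/\tau_1)/(1+w)$. With $a_k=\nabla f(x_k)$, put
\[
G_k=\E\|a_k\|^2,\quad M_k=\E\|m_k\|^2,\quad
P_k=\E\langle a_k,m_k\rangle,\quad Q_k=\E\langle a_k,m_{k-1}\rangle .
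\]
Let $G,M,P$ denote the sums over $1\le k\le K$, and let $D=(f(x_1)-\E f(x_{K+1}))/\alpha$.

\emph{Upper bound.} Condition (S2) gives $P_k=\beta Q_k+\tau_1G_k$ and
\[
M_k\le\beta^2M_{k-1}+2\tau_1P_k+\tau_1^2(s^2-G_k).
\]
Smoothness gives $P_k-Q_{k+1}\le qM_k$ and $P\le D+qM/2$. Summing over $k$, using $M_0=Q_1=0$, and eliminating $P$, we find
\begin{align}
(1+\beta-q)M&\le2D+\tau_1(Ks^2-G)-\frac{\beta^2}{\tau_1}M_K,\label{m1}\\
G&\le D+\frac{q(1+\beta)}{2\tau_1}M+\frac\beta{\tau_1}Q_{K+1}.\label{m2}
\end{align}
Adding $w/\tau_1$ times \eqref{m1} to \eqref{m2} eliminates $M$:
\begin{equation}\label{m3}
(1+w)G\le\Big(1+\frac{2w}{\tau_1}\Big)D+wKs^2
-\frac{w\beta^2}{\tau_1^2}M_K+\frac\beta{\tau_1}Q_{K+1}.
\end{equation}
By Young's inequality and $w\ge q/2$,
\begin{equation}\label{m4}
\frac\beta{\tau_1}|Q_{K+1}|\le\frac{w\beta^2}{\tau_1^2}M_K+\frac{G_{K+1}}{2q}.
\end{equation}
Also $f-\inf f\ge\|\nabla f\|^2/(2L)$, so $D\le\Delta/\alpha-G_{K+1}/(2q)$. Substitution in \eqref{m3} gives
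\begin{equation}\label{m5}
\frac GK\le\frac{\Gamma\Delta}{\alpha K}+\nu s^2 .
\end{equation}
For $b>\bM$, solving for $K$ and rounding up proves the upper bound in \eqref{two}.

\emph{Lower bound.} First consider the scalar loss $Lz^2/2$, started at $z=0$, with additive Gaussian noise of mini-batch variance $\varsigma^2\le s^2$. For this loss, \eqref{m1}--\eqref{m3} are equalities with $\varsigma$ in place of $s$, and $D=-G_{K+1}/(2q)$.

The recursion is linear and time-invariant. Thus $G_k$ and $M_k$ are partial sums of squared impulse responses, and they are nondecreasing. By \eqref{m5} with $\Delta=0$, we have $G_k\le Y:=\nu\varsigma^2$ for all $k$. The $M_k$ are bounded because $qm_k=a_k-a_{k+1}$. Dividing the equality \eqref{m2} by $K$ and letting $K\to\infty$ gives
\[
M_k\le\frac{2\tau_1Y}{q(1+\beta)}\quad\text{for all }k .
\]
The equality \eqref{m3}, together with \eqref{m4} and $2\beta^2\le1+\beta$, now yields
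\[
(1+w)(YK-G)
\le\Big(1+\frac w{\tau_1}\Big)\frac{G_{K+1}}q+\frac{2w\beta^2}{\tau_1^2}M_K
\le\frac Yq\Big(1+\frac{3w}{\tau_1}\Big).
\]
Hence $G\ge Y(K-3\Gamma/(2q))$.

Next add a noiseless coordinate, started at $0$. Let $a>0$ satisfy $a^2=L\Delta/(qK+1/2)$. The loss in this coordinate has derivative $a$ on $[-\alpha aK,\infty)$. To the left, the derivative falls to zero with slope $L$ and then stays zero. The initial gap is $\alpha a^2K+a^2/(2L)=\Delta$. The momentum stays in $[0,a]$, so the derivative equals $a$ at the first $K$ iterates. The sum of the two scalar losses defines an instance, and therefore
\[
\mathcal E_2(K,b)\ge a^2+Y\Big(1-\frac{3\Gamma}{2qK}\Big)_+ .
\]
Choose $\varsigma$ so that $Y=\min\{\nu s^2,\epsilon^2\}$. If $\mathcal E_2(K,b)\le\epsilon^2$, then $a^2\le\epsilon^2$. Multiplying the last display by $qK$ then gives
\[
qK(\epsilon^2-Y)\ge L\Delta-\frac{a^2}2-\frac32\Gamma Y\ge L\Delta-2\Gamma\epsilon^2>0 .
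\]
This is impossible if $b\le\bM$. If $b>\bM$, it is the lower bound in \eqref{two}.

\emph{Location of the minimizer.} Let $1-\chi$ be the ratio of the lower bound in \eqref{two} to the upper bound. Since $q<1+\beta$, we have $\Gamma-1\le q/\tau_1$, and so
\[
\chi\le\frac q{\tau_1}+\frac{4\epsilon^2}{L\Delta}.
\]
For $b>\bM$, put $\pi(b)=(1-2\bM/b)^2$. Then $b^2/(b-\bM)=4\bM/(1-\pi(b))$. Comparing $b^\star$ with $b_1=\lceil2\bM\rceil$ by means of \eqref{two} gives
\[
1-\pi(b^\star)\ge(1-\chi)(1-\pi(b_1)).
\]
Thus $\pi(b^\star)\le\chi+\pi(b_1)\le\chi+(2\bM)^{-2}$, which proves \eqref{loc}.
\end{proof}

\end{document}
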